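\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mH}{\mathbb H}
\newcommand{\mR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\sA}{\mathscr A}
\newcommand{\ra}{\mathrm a}
\newcommand{\rf}{\mathrm f}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qv}[1]{\langle #1\rangle}
\allowdisplaybreaks

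\title[Sharp rates of effective filtering]{Sharp Rates of Effective Filtering on Random Invariant Manifolds in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification (2020):} 60G35, 60H15, 37D10.}
\thanks{{\it Keywords:} Slow-fast systems, random invariant manifolds, nonlinear filtering, sharp rates, time-uniform estimates.}

\begin{document}

\begin{abstract}
We compare the nonlinear filter of a slow-fast system in Hilbert spaces with the filter of the solution that tracks it on a random invariant manifold. The system has additive noise, Lipschitz nonlinearities, a contracting fast part and a deterministic initial value. The sensor is Lipschitz, possibly unbounded, and its noise is independent of the signal. The known $L^p$ bound has order $\e^{1/(4p)}$ on bounded time intervals. First, we bound the error by $\e^{1/2}$ on the whole half line. Second, outside an initial layer, we bound it by $(\e\log(1/\e))^{3/2}$ on bounded intervals, and also on the half line under a stabilizability condition. The logarithm disappears if the fast drift and the sensor have Lipschitz derivatives in the fast variable. Finally, examples show that each of the three rates is attained.
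\end{abstract}

\maketitle

\section{Introduction}

Let $\mH^1,\mH^2$ be separable Hilbert spaces, and let $W_1,W_2$ be independent two-sided Brownian motions in these spaces, with trace class covariances $K_1,K_2$. We study the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot x^\e&=Ax^\e+F(x^\e,y^\e)+\sigma_1\dot W_1,\\
\dot y^\e&=\frac1\e By^\e+\frac1\e G(x^\e,y^\e)+\frac{\sigma_2}{\sqrt\e}\dot W_2,
\end{aligned}\right.
\end{equation}
started from a deterministic point $z_0=(x_0,y_0)$. The operators $A,B$ may be unbounded, $F,G$ are Lipschitz, $\sigma_1,\sigma_2$ are nonzero constants, and $\e>0$ is small. The system is observed through
\begin{equation}\label{obs}
r^\e_t=W_3(t)+\int_0^th(x^\e_v,y^\e_v)\dif v,
\end{equation}
where $W_3$ is a cylindrical Brownian motion on a separable Hilbert space $\mH^3$, independent of $(W_1,W_2)$. The filter $\pi^\e_t$ is the conditional law of $x^\e_t$ given the observations up to time $t$.

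When the fast equation is contracting, (\ref{sys}) has a random invariant manifold, which is a graph over $\mH^1$. Constructions of this kind are due to Schmalfu\ss--Schneider \cite{ss} in finite dimensions, and to Caraballo--Chueshov--Langa \cite{ccl}, Fu--Liu--Duan \cite{fld} and Qiao \cite{q} in Hilbert spaces. Every solution is tracked at an exponential rate by a solution on the manifold. Inserting the latter in the Kallianpur--Striebel formula, together with the actual observations, gives the reduced filter $\tilde\pi^\e_t$.

The reduced filter was introduced by Qiao--Zhang--Duan \cite{qzd} in finite dimensions, and was studied for L\'evy noises in \cite{zqd,ql}. The result closest to ours is that of Qiao \cite[Theorem 5.5]{q}. For a bounded Lipschitz sensor $h$ and a bounded Lipschitz function $\phi$, it gives
\begin{equation}\label{old}
\big(\mE|\pi^\e_t(\phi)-\tilde\pi^\e_t(\phi)|^p\big)^{1/p}\le C_{p,T}\|\phi\|\big(e^{-\mu t/\e}+\e^{1/(4p)}\big),\qquad t\le T,\quad p>2,
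\end{equation}
where $\mu/\e$ is the tracking rate. The same power of $\e$ appears in \cite[Theorem 4.5]{qzd}. A different reduction is obtained by averaging out the fast variable \cite{psn}. For the resulting homogenized filter, Imkeller--Namachchivaya--Perkowski--Yeong \cite{inpy} proved the rate $\e^{1/2}$ at fixed times, for smooth finite dimensional systems with random initial values. Beeson--Namachchivaya--Perkowski \cite{bnp} extended this to correlated noises.

Here we find the optimal rates in (\ref{old}). We keep the hypotheses of \cite{q} on the signal and only ask that $h$ be Lipschitz. Let $d$ be the bounded Lipschitz distance. Theorem \ref{main} gives random variables $\zeta^\e$, not depending on $t$ and bounded in every $L^p$, $p<\infty$, uniformly in $\e$, such that
\begin{align}
d(\pi^\e_t,\tilde\pi^\e_t)&\le\zeta^\e\,\e^{1/2},&&t\ge0,\label{new1}\\
d(\pi^\e_t,\tilde\pi^\e_t)&\le\zeta^\e\Big(\e e^{-\mu t/\e}+\big(\e\log\tfrac1\e\big)^{3/2}\Big),&&0\le t\le T.\label{new2}
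\end{align}
Estimate (\ref{new2}) holds for all $t\ge0$ under a stabilizability condition, which is automatic if $\dim\mH^1<\infty$ and $K_1$ is invertible. No ergodicity of the signal or stability of the filter is assumed. The logarithm can be dropped if $\partial_yG$ and $\partial_yh$ are Lipschitz. Each of these rates, including the power of the logarithm, is attained by an example with a bounded sensor.

Let us describe the method. We write $\tilde\pi^\e$ as a reweighting of conditional expectations under the physical measure. This device is familiar from the study of wrongly initialized filters (cf. \cite{coc}). Exponential tracking keeps the weight within order $\e^{1/2}$ of $1$ for all time, which gives (\ref{new1}). The main part of the error is then a conditional covariance between the weight and $\phi(x^\e_t)$. To leading order, the weight depends on the signal only through the fast noise near time $0$. Our key estimate, Lemma \ref{dec2}, shows that the conditional covariance of $\phi(x_t^\e)$ with functions of the fast noise up to a small time $s\ge\e$ has order $s$. This gains a full power of $\e$, up to the logarithm. The proof switches the sensor off for a short time, uses a Girsanov coupling with feedback, and switches the sensor on again in two steps. Such couplings come from the ergodic theory of stochastic partial differential equations (see Hairer \cite{ha}), and were applied to filters by Tong--van Handel \cite{tvh}.

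Section \ref{pre} fixes notation, and Section \ref{fra} contains the hypotheses. In Section \ref{red} we recall the reduction and analyse the initial layer. The main theorem is proved in Section \ref{fil}, and the lower bounds in Section \ref{exa}. Section \ref{con} concludes, and two routine proofs are given in Section \ref{app}.

The letters $C,c$ denote positive constants which may vary between lines. They may depend on the coefficients, $z_0$, $\mu$ and the time interval, but never on $\e$. From now on we omit the superscript $\e$.

\section{Preliminaries}\label{pre}

This section collects notation and two estimates from stochastic analysis.

\subsection{Notation and terminology}
All Hilbert norms are written $|\cdot|$, and $|z|:=|x|+|y|$ for $z=(x,y)$. The norm of $L^p(\mP)$ is $\|\cdot\|_p$. For $\phi:\mH^1\to\mR$ and probability measures $m,m'$ on $\mH^1$, put
$$
\|\phi\|:=\sup|\phi|+\operatorname{Lip}(\phi),\qquad d(m,m'):=\sup_{\|\phi\|\le1}|m(\phi)-m'(\phi)|.
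$$
The distance $d$ metrizes weak convergence. Since $\mH^1$ is separable, the supremum may be restricted to a fixed countable family.

If $\mathcal T$ is a contraction $C_0$-semigroup and $W$ is a Brownian motion with covariance $K$, then
\begin{equation}\label{max}
\Big\|\sup_{t\le s}\Big|\int_0^t\mathcal T(t-v)\dif W(v)\Big|\Big\|_p\le C\sqrt{p\,s\tr K},\qquad p\ge2.
\end{equation}
Indeed, a unitary dilation reduces this to Doob's inequality for a Gaussian martingale (see \cite{hs}).

\subsection{Orders of magnitude}
Let $I$ be $[0,T]$ or $[0,\infty)$. Let $\xi=(\xi_t)_{t\in I}$ be a process which depends on $\e$, and possibly on a test function with $\|\phi\|\le1$. Random variables are regarded as constant processes. For a deterministic $\eta=\eta(\e)>0$, we write $\xi=O(\eta)$ if there is a random variable $\zeta$, not depending on $t$ or $\phi$, such that $|\xi_t|\le\zeta$ a.s. for each $t$ and $\phi$, and
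$$
\|\zeta\|_p\le C_p\,\eta\qquad\text{for every }p\ge2\text{ and }0<\e\le\e_p.
$$
We write $\xi=O_G(\eta)$ if one can take $C_p=C\sqrt p$ and $\e_p$ independent of $p$. Whenever auxiliary parameters $s,u,k$ occur, $C_p$ and $\e_p$ are uniform in them. The following rules are used throughout.

\begin{enumerate}
\item[(O1)] $O(\eta)O(\eta')=O(\eta\eta')$.
\item[(O2)] Let $(\cR_t)$ be a filtration. If $\xi=O(\eta)$, then $\mE[\xi_t|\cR_t]=O(\eta)$. If $\xi>0$ and $1/\xi=O(1)$, then $1/\mE[\xi_t|\cR_t]=O(1)$.
\item[(O3)] If $\dif\mP'/\dif\mP$ and its inverse are $O(1)$, then $O(\eta)$ has the same meaning under $\mP'$ and $\mP$.
\end{enumerate}
Rules (O1) and (O3) follow from H\"older's inequality. Rule (O2) follows from Doob's inequality for $\operatorname{ess\,sup}_t\mE[\zeta|\cR_t]$ and Jensen's inequality.

For a continuous local martingale $N$ with $N_0=0$, put $\cE(N):=\exp(N-\frac12\qv N)$.

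\begin{lemma}\label{exp}
Suppose that $\qv N^{1/2}=O_G(\eta)$, where $\eta\to0$ as $\e\to0$, uniformly in any auxiliary parameters. Then $\cE(N)$ is a uniformly integrable martingale on $I$ for small $\e$, and $\cE(N)^{\pm1}-1=O(\eta)$. If $N'$ satisfies the same assumption in the same filtration and $\qv{N-N'}^{1/2}=O(\eta')$, then $\cE(N)-\cE(N')=O(\eta')$.
\end{lemma}

\begin{proof}
Put $Q:=\sup_I\qv N$. Since $\mE Q^k\le(Ck\eta^2)^k$, for each fixed $\lambda>0$ we have $\mE e^{\lambda Q}\le2$ when $\e$ is small. Novikov's criterion gives uniform integrability. For $q\in\mR$, the Cauchy--Schwarz inequality gives $\mE e^{qN_t}\le(\mE e^{2q^2Q})^{1/2}$. Hence $V:=\sup_I|N|+Q/2$ satisfies $e^V=O(1)$ by Doob's inequality, and $V=O(\eta)$ by the Burkholder--Davis--Gundy (BDG) inequality. Now use $|\cE(N)^{\pm1}-1|\le Ve^V$. The last assertion follows from the BDG inequality and
$$
|e^b-e^{b'}|\le(e^b+e^{b'})|b-b'|,\qquad|\qv N-\qv{N'}|\le\qv{N-N'}^{1/2}\qv{N+N'}^{1/2}.
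$$
\end{proof}

\section{Framework}\label{fra}

In this section we state the hypotheses and some estimates for the signal.

We realize $(W_1,W_2)$ on its canonical space, with the Wiener shift $\theta_t$, and take the product with a space carrying $W_3$. Write $W_1=K_1^{1/2}\beta$, where $\beta$ is a cylindrical Brownian motion on $(\ker K_1)^\perp$ generating the same filtration as $W_1$. For $0\le s\le\infty$, put
$$
\cG_s:=\sigma(W_1(v),W_2(v):v\le s),\qquad\cG^\rf_s:=\cG_0\vee\sigma(W_2(v):v\le s).
$$
Thus $\cG_s^\rf$ contains no slow noise after time $0$.

The following hypotheses are always in force. The first four are those of \cite{q}.
\begin{enumerate}
\item[$(\mathbf H_1)$] $A$ generates a $C_0$-group with $\|e^{At}\|\le1$ for $t\ge0$, and $\|e^{At}\|\le e^{-\gamma_1t}$ for $t\le0$, where $\gamma_1\ge0$.
\item[$(\mathbf H_2)$] $B$ generates a $C_0$-semigroup and $\ip{By}y\le-\gamma_2|y|^2$ on its domain, so that $\|e^{Bt}\|\le e^{-\gamma_2t}$ for $t\ge0$.
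\item[$(\mathbf H_3)$] $F$ and $G$ vanish at the origin and are Lipschitz with constant $L>0$.
\item[$(\mathbf H_4)$] $\nu:=\gamma_2-L>0$.
\item[$(\mathbf H_5)$] $h:\mH^1\times\mH^2\to\mH^3$ is Lipschitz.
\end{enumerate}
The next two hypotheses are used only where this is stated.
\begin{enumerate}
\item[$(\mathbf H_6)$] There are a bounded operator $S:\mH^1\to(\ker K_1)^\perp$ and constants $M_0\ge1$ and $\gamma_3>M_0L\gamma_2/\nu$ such that
$$
\big\|e^{(A-\sigma_1K_1^{1/2}S)t}\big\|\le M_0e^{-\gamma_3t},\qquad t\ge0.
$$
\item[$(\mathbf H_7)$] $G$ and $h$ are differentiable in $y$, and $\partial_yG$, $\partial_yh$ are Lipschitz in $(x,y)$ for the operator norm.
\end{enumerate}
We call the time interval $I$ \emph{admissible} in two cases: either $I=[0,T]$ with $0<T<\infty$, and then we put $S:=0$; or $I=[0,\infty)$ and $(\mathbf H_6)$ holds.

\begin{remark}
If $\dim\mH^1<\infty$ and $K_1$ is invertible, then $(\mathbf H_6)$ holds with $M_0=1$, $S=\gamma_3\sigma_1^{-1}K_1^{-1/2}$ and any large $\gamma_3$. The signal itself may be unstable. In any dimension, $(\mathbf H_6)$ holds with $S=0$ if $e^{At}$ decays exponentially and $L$ is small enough.
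\end{remark}

Solutions are understood in the mild sense. Since the noise is additive and the drifts are Lipschitz, all equations below have unique pathwise solutions (cf. \cite[Theorem 3.3]{q}). Let $z=(x,y)$ be the solution of (\ref{sys}).

For a continuous path $\mathsf x$ in $\mH^1$, let $Y(\mathsf x,b)$ solve the fast equation in (\ref{sys}) with slow input $\mathsf x$ and initial value $b$. Thus $y=Y(x,y_0)$. By Gronwall's lemma, for nonnegative continuous functions $f,g$ on $[s,\infty)$, the inequality
$$
f_t\le e^{-\gamma_2(t-s)/\e}f_s+\frac1\e\int_s^te^{-\gamma_2(t-v)/\e}(Lf_v+g_v)\dif v,\qquad t\ge s,
$$
implies
\begin{equation}\label{gron}
f_t\le e^{-\nu(t-s)/\e}f_s+\frac1\e\int_s^te^{-\nu(t-v)/\e}g_v\dif v.
\end{equation}
In particular, two solutions $\mathsf y,\mathsf y'$ of the fast equation on $[s,\infty)$, with inputs $\mathsf x,\mathsf x'$, satisfy
\begin{equation}\label{fast}
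|\mathsf y_t-\mathsf y'_t|\le e^{-\nu(t-s)/\e}|\mathsf y_s-\mathsf y'_s|+\frac L\e\int_s^te^{-\nu(t-v)/\e}|\mathsf x_v-\mathsf x'_v|\dif v.
\end{equation}

Put
$$
\bar x_t:=e^{At}x_0,\qquad w_t:=\sigma_1\int_0^te^{A(t-v)}\dif W_1(v),\qquad\chi_s:=\sup_{t\le s}|x_t-\bar x_t|.
$$
The next two lemmas are proved in the Appendix.

\begin{lemma}\label{mom}
Uniformly in $s\in(0,1]$, we have $|z_s|=O_G(1)$ and
$$
\Big(\int_0^s|z_v|^2\dif v\Big)^{1/2}=O_G(\sqrt s),\qquad\sup_{t\le s}|x_t-\bar x_t-w_t|=O_G(s),\qquad\chi_s=O_G(\sqrt s).
$$
\end{lemma}

\begin{lemma}\label{feed}
Let $I$ be admissible and $s\in I$. Let $z'=(x',y')$ solve (\ref{sys}) on $[s,\infty)$ with the feedback $-\sigma_1K_1^{1/2}S(x'-x)$ added to the slow drift. Put $\Theta:=|x'_s-x_s|+\e|y'_s-y_s|$. There are constants $C,\lambda>0$, independent of $s$, such that for small $\e$ and all $t\in I$ with $t\ge s$,
$$
|x'_t-x_t|\le C\Theta e^{-\lambda(t-s)},\qquad|y'_t-y_t|\le e^{-\nu(t-s)/\e}|y'_s-y_s|+C\Theta e^{-\lambda(t-s)}.
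$$
\end{lemma}

\section{Reduction on the random invariant manifold}\label{red}

In this section we recall the reduced system and compare it with (\ref{sys}) near time $0$.

\subsection{The reduced system}
Fix $\mu\in(0,\nu)$, and then $\e_0\in(0,e^{-1}]$ such that
$$
\e_0\gamma_1\le\frac\mu2,\qquad M:=\frac{\e_0L}{\mu-\e_0\gamma_1}+\frac L{\gamma_2-\mu}<1.
$$
For $t\le0$, put
$$
\Upsilon^1_t:=\sigma_1\int_t^0e^{A(t-v)}\dif W_1(v),\qquad\Upsilon^2_t:=\frac{\sigma_2}{\sqrt\e}\int_{-\infty}^te^{B(t-v)/\e}\dif W_2(v),
$$
and let
$$
R:=\sum_{i=1}^2\sup_{t\le0}e^{\mu t/\e}|\Upsilon^i_t|,\qquad\Xi:=1+\frac{(2+2M)|z_0|+2R}{1-M}.
$$

\begin{theorem}[{\cite[Lemma 4.1 and Theorem 4.3]{q}}]\label{man}
Let $0<\e\le\e_0$. For each $\mathsf x\in\mH^1$, the system
\begin{equation}\label{lp}
\begin{aligned}
\check x_t&=e^{At}\mathsf x-\int_t^0e^{A(t-v)}F(\check z_v)\dif v-\Upsilon^1_t,\\
\check y_t&=\frac1\e\int_{-\infty}^te^{B(t-v)/\e}G(\check z_v)\dif v+\Upsilon^2_t,\qquad t\le0,
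\end{aligned}
\end{equation}
has a unique continuous solution with $\sup_{t\le0}e^{\mu t/\e}|\check z_t|<\infty$. The map $H(\omega,\mathsf x):=\check y_0$ is Lipschitz in $\mathsf x$, with constant at most $L/((\gamma_2-\mu)(1-M))$, and its graph $\cM(\omega)$ is a random invariant manifold for (\ref{sys}). There is a random point $\tilde z_0\in\cM(\omega)$ such that the solution $\tilde z=(\tilde x,\tilde y)$ of (\ref{sys}) started from $\tilde z_0$ satisfies
\begin{equation}\label{track}
|\tilde z_t-z_t|\le\Xi e^{-\mu t/\e},\qquad t\ge0.
\end{equation}
\end{theorem}

By invariance, $\tilde z$ solves the reduced system
\begin{equation}\label{redsys}
\dot{\tilde x}=A\tilde x+F(\tilde x,\tilde y)+\sigma_1\dot W_1,\qquad\tilde y_t=H(\theta_t\omega,\tilde x_t).
\end{equation}
Both $H$ and $\tilde z_0$ are constructed by contraction. The variable $H(\cdot,\mathsf x)$ is $\cG_0$-measurable, whereas $\tilde z_0$ is in general only $\cG_\infty$-measurable.

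As in classical singular perturbation theory, the slow component is tracked more closely than the fast one.

\begin{lemma}\label{slow}
We have $\Xi=O_G(1)$, and $|\tilde x_t-x_t|\le C\e\,\Xi e^{-\mu t/\e}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Write $\Upsilon^1_t=\sigma_1e^{At}\int_t^0e^{-Av}\dif W_1(v)$. The integral is a Gaussian martingale in reversed time, with second moment at most $|t|\tr K_1$. Moreover, $e^{\mu t/\e}\|e^{At}\|\le e^{\mu t/(2\e)}$ for $t\le0$. The variable $\Upsilon^2_t$ is Gaussian, with second moment at most $\sigma_2^2\tr K_2/(2\gamma_2)$. So, by (\ref{max}), the supremum of $|\Upsilon^2|$ over an interval of length $\e$ has $L^p$ norm at most $C\sqrt p$. Summing over the intervals $[-(k+1)\e,-k\e]$, we get
$$
\|R\|_p\le C\sqrt p\sum_{k\ge0}e^{-\mu k/2}\big(\sqrt{(k+1)\e}+1\big)\le C\sqrt p.
$$

Next, for $u>t$ the group property gives
$$
\tilde x_t-x_t=e^{A(t-u)}(\tilde x_u-x_u)-\int_t^ue^{A(t-v)}\big(F(\tilde z_v)-F(z_v)\big)\dif v.
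$$
By (\ref{track}), the first term tends to $0$ as $u\to\infty$. Hence
$$
|\tilde x_t-x_t|\le L\Xi\int_t^\infty e^{\gamma_1(v-t)}e^{-\mu v/\e}\dif v\le\frac{2L}\mu\,\e\,\Xi e^{-\mu t/\e}.
$$
\end{proof}

\subsection{The initial layer}
Put $\hat y_0:=H(\omega,x_0)$ and
\begin{align*}
\delta_t&:=h(\tilde z_t)-h(z_t),\\
\delta^\ra_t&:=h\big(x_t,Y_t(x,\hat y_0)\big)-h\big(x_t,Y_t(x,y_0)\big),\\
\delta^\rf_t&:=h\big(\bar x_t,Y_t(\bar x,\hat y_0)\big)-h\big(\bar x_t,Y_t(\bar x,y_0)\big).
\end{align*}
The process $\delta$ is the discrepancy between the two models as seen by the sensor. It anticipates the signal noise, but $\delta^\ra_t$ is $\cG_t$-measurable and $\delta^\rf_t$ is $\cG^\rf_t$-measurable.

\begin{lemma}\label{layer}
For all $t\ge0$,
\begin{equation}\label{lay1}
|\delta_t|+|\delta^\ra_t|+|\delta^\rf_t|\le C\Xi e^{-\mu t/\e},\qquad|\delta_t-\delta^\ra_t|\le C\e\,\Xi e^{-\mu t/\e},
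\end{equation}
and $|\delta^\ra_t-\delta^\rf_t|\le C\chi_t$. Under $(\mathbf H_7)$, we also have $|\delta^\ra_t-\delta^\rf_t|\le C\Xi\chi_te^{-\mu t/\e}$.
\end{lemma}

\begin{proof}
By Lemma \ref{slow} and the Lipschitz property of $H$, we have $|\hat y_0-\tilde y_0|\le C\e\Xi$. Hence $|\hat y_0-y_0|\le C\Xi$. The first bound in (\ref{lay1}) now follows from (\ref{track}) and (\ref{fast}). For the second, note that
$$
\delta_t-\delta^\ra_t=h\big(\tilde x_t,Y_t(\tilde x,\tilde y_0)\big)-h\big(x_t,Y_t(x,\hat y_0)\big),
$$
and use Lemma \ref{slow}, (\ref{fast}) and $\nu>\mu$. Also by (\ref{fast}),
\begin{equation}\label{ychi}
|Y_t(x,b)-Y_t(\bar x,b)|\le(L/\nu)\chi_t\qquad\text{for every }b\in\mH^2.
\end{equation}
This gives $|\delta^\ra_t-\delta^\rf_t|\le C\chi_t$.

Assume $(\mathbf H_7)$. Put $\bar y:=Y(\bar x,y_0)$, $U:=Y(x,\hat y_0)-y$ and $\bar U:=Y(\bar x,\hat y_0)-\bar y$. Then $U_0=\bar U_0$ and $|\bar U_t|\le C\Xi e^{-\mu t/\e}$. For $g\in\{G,h\}$, omitting the time index,
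\begin{multline*}
g(x,y+U)-g(x,y)-g(\bar x,\bar y+\bar U)+g(\bar x,\bar y)\\
=g(x,y+U)-g(x,y+\bar U)+\int_0^1\big[\partial_yg(x,y+q\bar U)-\partial_yg(\bar x,\bar y+q\bar U)\big]\bar U\dif q.
\end{multline*}
By (\ref{ychi}), the norm of this expression at time $t$ is at most
$$
\operatorname{Lip}(g)|U_t-\bar U_t|+C\Xi\chi_te^{-\mu t/\e}.
$$
Take $g=G$ in the mild equation for $U-\bar U$, and apply (\ref{gron}). This gives
$$
|U_t-\bar U_t|\le\frac{C\Xi}\e\int_0^te^{-\nu(t-v)/\e}\chi_ve^{-\mu v/\e}\dif v\le C\Xi\chi_te^{-\mu t/\e}.
$$
Taking $g=h$ finishes the proof.
\end{proof}

\section{Sharp rates for the filter on the invariant manifold}\label{fil}

In this section we define the two filters and estimate their distance.

\subsection{The two filters}
Let $\cR_t$ be generated by $(r_v)_{v\le t}$ and the $\mP$-null sets. The process $W_3$ is a cylindrical Brownian motion for both filtrations $(\cG_t\vee\cR_t)$ and $(\cG_\infty\vee\cR_t)$. Put $a_t:=h(z_t)$ and
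$$
\Gamma_t:=\exp\Big\{\int_0^t\ip{a_v}{\dif r_v}-\frac12\int_0^t|a_v|^2\dif v\Big\}.
$$
Define $\tilde\Gamma$ in the same way, with $h(\tilde z_v)$ in place of $a_v$.

Conditionally on $\cG_\infty$, the variable $\Gamma_u^{-1}=\cE(-\int\ip a{\dif W_3})_u$ is a Cameron--Martin density. So, even for unbounded $h$, we may define probability measures
$$
\dif\mP^u:=\Gamma_u^{-1}\dif\mP,\qquad0\le u<\infty,
$$
with expectations $\mE^u$. The density of $\mP^u$ on $\cG_\infty\vee\cR_t$ is $\Gamma_{t\wedge u}^{-1}$. Under $\mP^u$, the law of $(W_1,W_2)$ is unchanged, and
\begin{equation}\label{off}
r_t=W^u_3(t)+\int_0^t1_{\{v>u\}}a_v\dif v,
\end{equation}
where $W_3^u$ is a cylindrical Brownian motion independent of $(W_1,W_2)$. In other words, the sensor is switched off on $[0,u]$. Note that $\mP^0=\mP$.

Following \cite{qzd,q}, the filter and the reduced filter are
\begin{equation}\label{def}
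\pi_t(\phi):=\mE[\phi(x_t)|\cR_t],\qquad\tilde\pi_t(\phi):=\frac{\mE^u[\phi(\tilde x_t)\tilde\Gamma_t|\cR_t]}{\mE^u[\tilde\Gamma_t|\cR_t]},\quad u\ge t.
\end{equation}
By Bayes' formula, for any such $u$,
\begin{equation}\label{rew}
\tilde\pi_t(\phi)=\frac{\mE[\phi(\tilde x_t)\Lambda_t|\cR_t]}{\mE[\Lambda_t|\cR_t]},\qquad\Lambda:=\frac{\tilde\Gamma}\Gamma=\cE\Big(\int\ip\delta{\dif W_3}\Big).
\end{equation}
Both filters are conditional laws on a Polish space, and we choose regular versions.

\subsection{Conditional covariances}
In this subsection $I$ is admissible and $\|\phi\|\le1$. Put
$$
\tau:=\frac\e\mu\log\frac1\e,\qquad\text{so that}\qquad e^{-\mu\tau/\e}=\e.
$$
We take $\e$ so small that $\e\le\tau$ and $4\tau\in I\cap[0,1]$. Lemmas \ref{exp} and \ref{mom} give
\begin{equation}\label{gam}
\Gamma_{\cdot\wedge u}^{\pm1}-1=O(\sqrt\tau),\qquad0\le u\le4\tau.
\end{equation}
By (O3), the symbol $O$ has the same meaning under all $\mP^u$ with $u\le4\tau$.

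For a real process $\xi$, define
$$
\Cov^u_t(\xi):=\mE^u[\xi_t\phi(x_t)|\cR_t]-\mE^u[\xi_t|\cR_t]\,\mE^u[\phi(x_t)|\cR_t].
$$
Let $\sA_s$ be the class of processes $\xi$ such that $\xi_t$ is $\cG_s\vee\cR_t$-measurable for every $t\in I$. Define $\sA^\rf_s\subset\sA_s$ in the same way, with $\cG^\rf_s$ in place of $\cG_s$. Both classes are algebras which contain all $(\cR_t)$-adapted processes.

\begin{lemma}\label{dec1}
Let $\e\le s\le4\tau$, $0\le u\le4\tau$ and $\xi=O(\eta)$.
\begin{enumerate}
\item[(a)] If $\xi\in\sA_s$, then $\Cov^u(\xi)=O(\eta\sqrt s)$.
\item[(b)] If $\xi\in\sA^\rf_s$ and $u\ge s+\tau$, then $\Cov^u(\xi)=O(\eta s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the two cases together. In case (a), put $\kappa:=\sqrt s$, $\cG:=\cG_s$ and $z'_t:=(\bar x_t,0)$ for $t\le s$. In case (b), put $\kappa:=s$, $\cG:=\cG^\rf_s$ and $z'_t:=(\bar x_t+w_t,0)$ for $t\le s$. After time $s$, let $z'$ solve the system with feedback in Lemma \ref{feed}. By Lemma \ref{mom} and $\e\le\kappa$,
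$$
\Theta=|x'_s-x_s|+\e|y_s|=O_G(\kappa).
$$
Lemmas \ref{mom} and \ref{feed} then give
\begin{equation}\label{xx}
x'-x=O_G(\kappa)\qquad\text{on }I.
\end{equation}

Under $\mP^u$, and in the filtration $(\cG_t\vee\cR_t)$, consider the local martingale
$$
N_t:=\int_0^t1_{\{v>u\}}\ip{h(z'_v)-h(z_v)}{\dif W^u_3(v)}+\int_0^t1_{\{v>s\}}\ip{S(x'_v-x_v)}{\dif\beta_v}.
$$
By Lemma \ref{feed}, for $t\in I$,
$$
\qv N_t\le
\begin{cases}
C\big(\int_0^s(\chi_s^2+|y_v|^2)\dif v+\Theta^2+\e|y_s|^2\big)&\text{in case (a)},\\[1mm]
C\big(\Theta^2+\e e^{-2\nu\tau/\e}|y_s|^2\big)&\text{in case (b)}.
\end{cases}
$$
Since $e^{-\nu\tau/\e}\le\e$, we have $\qv N^{1/2}=O_G(\kappa)$ in both cases. Let $Z$ be the terminal value of $\cE(N)$ on $I$. By Lemma \ref{exp}, $\dif\mP':=Z\dif\mP^u$ is a probability measure equivalent to $\mP^u$, and
\begin{equation}\label{zz}
Z-1=O(\kappa).
\end{equation}

By Girsanov's theorem \cite[Theorem 10.14]{dpz} and (\ref{off}), the processes
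$$
\beta':=\beta-\int_0^\cdot1_{\{v>s\}}S(x'_v-x_v)\dif v,\qquad W_2,\qquad W'_3:=r-\int_0^\cdot1_{\{v>u\}}h(z'_v)\dif v
$$
are Brownian motions on $I$ under $\mP'$, independent of each other and of $\cG_0$. Moreover, $\beta'=\beta$ on $[0,s]$. After time $s$, the process $z'$ solves (\ref{sys}) without feedback, driven by $(K_1^{1/2}\beta',W_2)$.

In case (a), the pair $(x',r)$ on $I$ is therefore a measurable function of $W_3'$ and of the increments of $(\beta',W_2)$ after $s$. In case (b), it is a measurable function of $W_3'$, $\beta'$ and the increments of $W_2$ after $s$. In both cases it is independent of $\cG$ under $\mP'$. Consequently
$$
\mE'[\phi(x'_t)|\cG\vee\cR_t]=\mE'[\phi(x'_t)|\cR_t].
$$
Since $\xi_t$ is $\cG\vee\cR_t$-measurable, its conditional covariance with $\phi(x'_t)$ given $\cR_t$ vanishes under $\mP'$. By Bayes' formula,
$$
\mE^u[Z\xi_t\phi(x'_t)|\cR_t]\,\mE^u[Z|\cR_t]-\mE^u[Z\xi_t|\cR_t]\,\mE^u[Z\phi(x'_t)|\cR_t]=0.
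$$
Replace $Z$ by $1$ and $x'$ by $x$. The left side becomes $\Cov^u_t(\xi)$. By (\ref{xx}), (\ref{zz}), (O1) and (O2), it changes by $O(\eta\kappa)$.
\end{proof}

Part (b) requires a gap of length $\tau$ without observations. We now remove the gap.

\begin{lemma}\label{dec2}
If $\e\le s\le2\tau$, $\xi\in\sA^\rf_s$ and $\xi=O(\eta)$, then $\Cov^0(\xi)=O(\eta s)$.
\end{lemma}

\begin{proof}
Let $u\le u'\le4\tau$. The density of $\mP^u$ with respect to $\mP^{u'}$ on $\cG_\infty\vee\cR_t$ is $D_t:=\Gamma_{t\wedge u'}/\Gamma_{t\wedge u}$. We have $D\in\sA_{u'}$, and $D^{\pm1}-1=O(\sqrt\tau)$ by (\ref{gam}). Given $\psi\in\sA_{u'}$ with $\psi=O(\eta')$, put $\bar\psi_t:=\psi_t-\mE^u[\psi_t|\cR_t]$. Then $\bar\psi=O(\eta')$ and $\mE^{u'}[D_t\bar\psi_t|\cR_t]=0$. So Bayes' formula gives
\begin{equation}\label{switch}
\Cov^u_t(\psi)=\mE^u[\bar\psi_t\phi(x_t)|\cR_t]=\frac{\Cov^{u'}_t(D\bar\psi)}{\mE^{u'}[D_t|\cR_t]}.
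\end{equation}
The inverse of the denominator is $O(1)$ by (O2).

{\it Step 1.} We claim that
\begin{equation}\label{step1}
\Cov^{3\tau}(\psi)=O(\eta'\tau)\qquad\text{if }\psi\in\sA^\rf_{3\tau}\text{ and }\psi=O(\eta').
\end{equation}
Take $u=3\tau$ and $u'=4\tau$ in (\ref{switch}), and write $D\bar\psi=\bar\psi+(D-1)\bar\psi$. Lemma \ref{dec1}(b) gives $\Cov^{4\tau}(\bar\psi)=O(\eta'\tau)$. The process $(D-1)\bar\psi$ belongs to $\sA_{4\tau}$ and is $O(\eta'\sqrt\tau)$. By Lemma \ref{dec1}(a), it also contributes $O(\eta'\tau)$. This proves the claim.

{\it Step 2.} Now take $u=0$, $u'=3\tau$ and $\psi=\xi$. Put $a^\rf_v:=h(\bar x_v,Y_v(\bar x,y_0))$. This variable is $\cG^\rf_v$-measurable, and $|a_v-a^\rf_v|\le C\chi_v$ by (\ref{ychi}). Since $\dif\Gamma=\Gamma\ip a{\dif r}$, we have $D=1+D^{(1)}+D^{(2)}$, where
$$
D^{(1)}_t:=\int_0^{t\wedge3\tau}\ip{a^\rf_v}{\dif r_v},\qquad D^{(2)}_t:=\int_0^{t\wedge3\tau}\ip{(\Gamma_v-1)a_v+a_v-a^\rf_v}{\dif r_v}.
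$$
Here $D^{(1)}\in\sA^\rf_{3\tau}$ and $D^{(2)}\in\sA_{3\tau}$. Under $\mP^{3\tau}$, the process $r$ is a cylindrical Brownian motion on $[0,3\tau]$. So the BDG inequality, (\ref{gam}) and Lemma \ref{mom} give $D^{(1)}=O(\sqrt\tau)$ and $D^{(2)}=O(\tau)$. Therefore
\begin{align*}
\Cov^{3\tau}(\bar\xi)&=O(\eta s)&&\text{by Lemma \ref{dec1}(b), as }3\tau\ge s+\tau,\\
\Cov^{3\tau}(D^{(1)}\bar\xi)&=O(\eta\tau^{3/2})&&\text{by (\ref{step1})},\\
\Cov^{3\tau}(D^{(2)}\bar\xi)&=O(\eta\tau^{3/2})&&\text{by Lemma \ref{dec1}(a)}.
\end{align*}
Since $\tau^{3/2}\le C\e\le Cs$, the lemma follows from (\ref{switch}).
\end{proof}

\subsection{The distance between $\pi_t$ and $\tilde\pi_t$}
We come to the main result.

\begin{theorem}[Sharp rates for the reduced filter]\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_5)$. Let $z_0$ be deterministic, let $W_3$ be independent of $(W_1,W_2)$, and let $0<\mu<\gamma_2-L$. In each case below there are random variables $\zeta^\e$, not depending on $t$, with
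$$
\sup_{0<\e\le\e_0}\|\zeta^\e\|_p<\infty\qquad\text{for every }p\in[1,\infty),
$$
such that the stated bound holds a.s. for each $\e\in(0,\e_0]$ and each indicated $t$.
\begin{enumerate}
\item[(i)] For $t\ge0$,
$$d(\pi_t,\tilde\pi_t)\le\zeta^\e\,\e^{1/2}.$$
\item[(ii)] Let $I=[0,T]$ with $T<\infty$, or let $I=[0,\infty)$ and assume $(\mathbf H_6)$. For $t\in I$,
$$d(\pi_t,\tilde\pi_t)\le\zeta^\e\Big(\e e^{-\mu t/\e}+\big(\e\log\tfrac1\e\big)^{3/2}\Big).$$
\item[(iii)] In the situation of {\rm(ii)}, assume also $(\mathbf H_7)$. For $t\in I$,
$$d(\pi_t,\tilde\pi_t)\le\zeta^\e\big(\e e^{-\mu t/\e}+\e^{3/2}\big).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Since $d\le2$, we may replace $\zeta^\e$ by $\zeta^\e\wedge2\e^{-3/2}$. So for each $p$ it suffices to consider small $\e$. Since $d$ is a countable supremum, it also suffices to obtain bounds in which $\zeta^\e$ does not depend on $\phi$, for $\|\phi\|\le1$. By (\ref{rew}),
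\begin{equation}\label{err}
\tilde\pi_t(\phi)-\pi_t(\phi)=\frac{\mE[(\phi(\tilde x_t)-\phi(x_t))\Lambda_t|\cR_t]+\Cov^0_t(\Lambda-1)}{\mE[\Lambda_t|\cR_t]}.
\end{equation}
Put $\Lambda^\ra:=\cE(\int\ip{\delta^\ra}{\dif W_3})$. By (\ref{lay1}),
$$
\int_0^\infty(|\delta_v|^2+|\delta^\ra_v|^2)\dif v\le C\e\,\Xi^2,\qquad\int_0^\infty|\delta_v-\delta^\ra_v|^2\dif v\le C\e^3\Xi^2.
$$
Lemmas \ref{exp} and \ref{slow} show that, on the whole of $[0,\infty)$,
\begin{equation}\label{lam}
\Lambda^{\pm1}-1=O(\sqrt\e),\qquad\Lambda^\ra-1=O(\sqrt\e),\qquad\Lambda-\Lambda^\ra=O(\e^{3/2}).
\end{equation}
By (O2), the inverse of the denominator in (\ref{err}) is $O(1)$, and $\Cov^0(\Lambda-1)=O(\sqrt\e)$. By Lemma \ref{slow}, the first term of the numerator is $\e e^{-\mu t/\e}O(1)$. This proves (i). For (ii) and (iii) it remains to show that
\begin{equation}\label{goal}
\Cov^0(\Lambda^\ra-1)=O(\tau^{3/2}),\qquad\text{respectively}\qquad\Cov^0(\Lambda^\ra-1)=O(\e^{3/2}).
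\end{equation}

Put $s_{-1}:=0$ and $s_k:=2^k\e$ for $k\ge0$. Let $n$ be the least index with $s_n\ge\tau$, so that $s_n\le2\tau$. Since $\dif\Lambda^\ra=\Lambda^\ra\ip{\delta^\ra}{\dif W_3}$, the BDG inequality and (\ref{lay1}) give
\begin{equation}\label{tail}
\Lambda^\ra-\Lambda^\ra_{\cdot\wedge s_n}=O(\sqrt\e\,e^{-\mu\tau/\e})=O(\e^{3/2}).
\end{equation}
Using $\dif r=\dif W_3+a\,\dif v$, we write $\Lambda^\ra_{t\wedge s_n}-1=\sum_{k=0}^n(\xi^k_t+\psi^k_t)$, where
\begin{align*}
\xi^k_t&:=\int_{t\wedge s_{k-1}}^{t\wedge s_k}\ip{\delta^\rf_v}{\dif r_v},\\
\psi^k_t&:=\int_{t\wedge s_{k-1}}^{t\wedge s_k}\ip{(\Lambda^\ra_v-1)\delta^\ra_v+\delta^\ra_v-\delta^\rf_v}{\dif W_3(v)}-\int_{t\wedge s_{k-1}}^{t\wedge s_k}\ip{\delta^\rf_v}{a_v}\dif v.
\end{align*}
We have $\xi^k\in\sA^\rf_{s_k}$. We also have $\psi^k\in\sA_{s_k}$, because $W_3=r-\int a\,\dif v$ is $\cG_{s_k}\vee\cR_t$-measurable on $[0,t\wedge s_k]$.

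Put $\varpi_k:=1$ in case (ii), and $\varpi_k:=e^{-\mu s_{k-1}/\e}$ in case (iii). By Lemma \ref{layer}, for $s_{k-1}\le v\le s_k$,
$$
|\delta^\ra_v|+|\delta^\rf_v|\le C\Xi\varpi_k,\qquad|\delta^\ra_v-\delta^\rf_v|\le C\Xi\chi_{s_k}\varpi_k.
$$
Lemma \ref{mom} gives $\chi_{s_k}=O(\sqrt{s_k})$ and $\int_0^{s_k}|a_v|\dif v=O(s_k)$, and (\ref{lam}) gives $\Lambda^\ra-1=O(\sqrt{s_k})$. So, by the BDG inequality and uniformly in $k$,
$$
\xi^k=O(\sqrt{s_k}\,\varpi_k),\qquad\psi^k=O(s_k\varpi_k).
$$
Apply Lemma \ref{dec2} to $\xi^k$, and Lemma \ref{dec1}(a) with $u=0$ to $\psi^k$. Both covariances are $O(s_k^{3/2}\varpi_k)$. Together with (\ref{tail}), this yields
$$
\Cov^0(\Lambda^\ra-1)=O\Big(\e^{3/2}+\sum_{k=0}^ns_k^{3/2}\varpi_k\Big).
$$
In case (ii) the sum is geometric and at most $C\tau^{3/2}$. In case (iii) it is at most
$$
\e^{3/2}\Big(1+\sum_{k\ge1}2^{3k/2}e^{-\mu2^{k-1}}\Big)\le C\e^{3/2}.
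$$
This proves (\ref{goal}) and the theorem.
\end{proof}

\begin{remark}
We assume that $W_3$ is independent of the signal, as in \cite{qzd}, while \cite{q} also allows dependence. Since $\tilde z_0$ may anticipate $(W_1,W_2)$, some condition is then needed for $\tilde\Gamma$ to be an It\^o exponential. Suppose that $h$ is bounded and that $W_3$ is a cylindrical Brownian motion for some filtration to which $z$ and $\tilde z$ are adapted. Then (\ref{rew}) and the bound $\Lambda^{\pm1}-1=O(\sqrt\e)$ remain valid, and so does (i). The proofs of (ii) and (iii) do use independence.
\end{remark}

One may prefer to start the reduced system (\ref{redsys}) from $x_0$, which avoids computing $\tilde x_0$. Let $\hat z$ be the solution started from $(x_0,\hat y_0)$. Define $\hat\Gamma$ and $\hat\pi$ as before, with $\hat z$ in place of $\tilde z$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}{\rm(ii)}, we have $d(\pi_t,\hat\pi_t)\le\zeta^\e\e$ a.s. for each $t\in I$, where $\zeta^\e$ has the properties stated there.
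\end{corollary}

\begin{proof}
Let $z'$ be as in Lemma \ref{feed}, with $s=0$ and $z'_0=(x_0,\hat y_0)$. Then $\Theta\le C\e\Xi$ and $y'=Y(x',\hat y_0)$. By Lemma \ref{feed} and (\ref{fast}),
$$
|x'_t-x_t|+|h(z'_t)-h(z_t)-\delta^\ra_t|\le C\e\,\Xi e^{-\lambda t},\qquad t\in I.
$$
Put $N:=\int\ip{h(z')-h(z)}{\dif W_3}+\int\ip{S(x'-x)}{\dif\beta}$. Lemma \ref{exp}, in the filtration $(\cG_t\vee\cR_t)$, gives $\cE(N)-\Lambda^\ra=O(\e)$. By (\ref{lam}) and Lemma \ref{slow}, it follows that $\cE(N)-\Lambda=O(\e)$ and $x'-\tilde x=O(\e)$.

By Girsanov's theorem, the law of $(x',r)$ on $[0,t]$ under $\cE(N)_t\dif\mP$ equals the law of $(\hat x,r)$ on $[0,t]$ under $(\hat\Gamma_t/\Gamma_t)\dif\mP$. Both measures are equivalent to $\mP$, so
$$
\hat\pi_t(\phi)=\frac{\mE[\phi(x'_t)\cE(N)_t|\cR_t]}{\mE[\cE(N)_t|\cR_t]}.
$$
Comparison with (\ref{rew}) gives $\hat\pi(\phi)-\tilde\pi(\phi)=O(\e)$. Now apply Theorem \ref{main}(ii).
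\end{proof}

\section{Examples}\label{exa}

In this section we show that the rates above cannot be improved, even in $L^1$, for a single test function and a bounded sensor.

In all the examples, $\mH^1=\mH^3=\mR$, $\mH^2=\mR^2$, $\sigma_1=\sigma_2=1$ and
$$
A=0,\quad B=-2\,\mathrm{Id},\quad G(x,y)=y,\quad K_2=\operatorname{diag}(0,1),\quad x_0=0,\quad y_0=(1,0).
$$
Each $F$ below is $1$-Lipschitz, so $(\mathbf H_1)$--$(\mathbf H_4)$ hold with $\gamma_1=0$, $\gamma_2=2$ and $L=\nu=1$. The fast coordinates are $y^{(1)}_t=e^{-t/\e}$ and $y^{(2)}_t=V_{t/\e}$. Here $V$ is an Ornstein--Uhlenbeck process started from $0$, whose law does not depend on $\e$.

By (\ref{lp}), $y^{(1)}=0$ on the manifold. Each sensor below vanishes when $y^{(1)}=0$. Hence $\tilde\Gamma=1$, and $\tilde\pi_t$ is the law of $\tilde x_t$.

Suppose that $\tilde\pi_t(\phi)=0$ and $0<\ell\le t$, and put $J:=\ell^{-1/2}\int_0^\ell a_v\dif v$. The variable $\sin(r_\ell/\sqrt\ell)$ is $\cR_t$-measurable and bounded by $1$. Also, $r_\ell/\sqrt\ell-J$ is standard Gaussian and independent of the signal. Therefore, if $|\phi|\le1$,
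\begin{equation}\label{low}
\begin{aligned}
\mE|\pi_t(\phi)-\tilde\pi_t(\phi)|&\ge\mE\big[\phi(x_t)\sin(r_\ell/\sqrt\ell)\big]=e^{-1/2}\,\mE[\phi(x_t)\sin J]\\
&\ge e^{-1/2}\big(\mE[\phi(x_t)J]-\mE|J|^3\big).
\end{aligned}
\end{equation}

\begin{example}[The rate $(\e\log\frac1\e)^{3/2}$]\label{ex1}
Let $K_1=1$, $F=0$ and
$$
h(x,y)=\operatorname{sgn}(x)\min\{|x|,|y^{(1)}|,1\}.
$$
Then $(\mathbf H_5)$ and $(\mathbf H_6)$ hold, and $x=\tilde x=W_1$. Fix $t>0$, and take $\phi=\sin$ and $\ell=\frac\e4\log\frac1\e$. Since $|a_v|\le|x_v|$, we have $\mE|J|^3\le C\ell^3$. For $v\le\ell$ we have $y^{(1)}_v\ge\e^{1/4}$, and so
$$
\mE|a_v-x_v|\le\mE\big[|x_v|1_{\{|x_v|>\e^{1/4}\}}\big]\le\e^{-1}\mE|x_v|^5\le C\e^{-1}\ell^{5/2}=o(\ell).
$$
Since $\mE[x_v\sin x_t]=ve^{-t/2}$, it follows that $\mE[\phi(x_t)J]=(\frac12e^{-t/2}+o(1))\ell^{3/2}$. By (\ref{low}), for small $\e$,
$$
\mE|\pi_t(\phi)-\tilde\pi_t(\phi)|\ge c\big(\e\log\tfrac1\e\big)^{3/2}.
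$$
Thus the power of the logarithm in Theorem \ref{main}(ii) is exact.
\end{example}

\begin{example}[The rate $\e^{3/2}$]
In Example \ref{ex1}, replace the sensor by $h(x,y)=\sin x\sin y^{(1)}$, which satisfies $(\mathbf H_7)$. Take $\ell=\e$. Again $\mE|J|^3\le C\ell^3$. For $v\le\e$,
$$
\mE[a_v\sin x_t]=\sin(e^{-v/\e})\,e^{-(t+v)/2}\sinh v\ge cv.
$$
So (\ref{low}) gives $\mE|\pi_t(\phi)-\tilde\pi_t(\phi)|\ge c\e^{3/2}$ for small $\e$. This matches Theorem \ref{main}(iii).
\end{example}

\begin{example}[The rate $\e^{1/2}$ on the half line]
Let $K_1=0$ and
$$
h(x,y)=\sin y^{(1)}\sin y^{(2)},\qquad F(x,y)=x+h(x,y).
$$
Then $(\mathbf H_5)$ and $(\mathbf H_7)$ hold. We have $x_t=e^t\int_0^te^{-v}a_v\dif v$, and (\ref{track}) forces $\tilde x_t=e^t\int_0^\infty e^{-v}a_v\dif v$. The latter variable has a symmetric law. Let $\phi$ be the projection of $\mR$ onto $[-1,1]$, so that $\tilde\pi_t(\phi)=0$.

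Put $\alpha_v:=a_{\e v}=\sin(e^{-v})\sin V_v$, $t_\e:=\log\frac1\e$ and $\ell:=\e$. Then
$$
x_{t_\e}=\int_0^{t_\e/\e}e^{-\e v}\alpha_v\dif v\in[-1,1],\qquad J=\sqrt\e\int_0^1\alpha_v\dif v.
$$
The process $V$ is centered Gaussian with nonnegative covariance, so
$$
\mE[\sin V_v\sin V_{v'}]=e^{-(\mE V_v^2+\mE V_{v'}^2)/2}\sinh\big(\mE[V_vV_{v'}]\big)\ge0.
$$
Hence $\mE[\phi(x_{t_\e})J]\ge e^{-1}\sqrt\e\;\mE(\int_0^1\alpha_v\dif v)^2=c\sqrt\e$, while $|J|^3\le\e^{3/2}$. By (\ref{low}), for small $\e$,
$$
\mE|\pi_{t_\e}(\phi)-\tilde\pi_{t_\e}(\phi)|\ge c\sqrt\e.
$$
Thus Theorem \ref{main}(i) is sharp. The example also shows that (ii) and (iii) fail on $[0,\infty)$ if $(\mathbf H_6)$ is omitted.
\end{example}

\begin{example}[The initial layer]
Let $K_1=1$, $F(x,y)=y^{(1)}$ and $h=0$. Then $(\mathbf H_5)$--$(\mathbf H_7)$ hold, and
$$
x_t=W_1(t)+\e(1-e^{-t/\e}),\qquad\tilde x_t=W_1(t)+\e,\qquad\hat x_t=W_1(t).
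$$
The three filters are the laws of these variables. Testing with $\phi=\sin$ gives
$$
d(\pi_t,\tilde\pi_t)\ge c\,\e e^{-\nu t/\e}\quad(t\le1),\qquad d(\pi_1,\hat\pi_1)\ge c\,\e.
$$
So the factor $\e$ in front of $e^{-\mu t/\e}$ in Theorem \ref{main} is sharp, $\mu$ cannot exceed $\gamma_2-L$, and the rate in Corollary \ref{cor} is sharp.
\end{example}

\section{Conclusions}\label{con}

For a deterministic initial value and independent observation noise, we have determined the worst-case order of the error of the filter on the random invariant manifold. It is $\e^{1/2}$ on the half line. After the initial layer, it is $(\e\log\frac1\e)^{3/2}$ on bounded intervals, and on the half line under $(\mathbf H_6)$. The latter rate becomes $\e^{3/2}$ under $(\mathbf H_7)$.

Optimality refers to the classes defined by our hypotheses. The examples have a noise-free fast coordinate, and we do not know whether the logarithm can occur when the fast noise is nondegenerate. Our proofs of the rates of order $3/2$ do not cover a random $x_0$, correlated observation noise or multiplicative signal noise.

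\section{Appendix}\label{app}

We give the two proofs postponed from Section \ref{fra}.

\begin{proof}[Proof of Lemma \ref{mom}]
Fix $p\ge2$. For $t\le1$, put $f(t):=\sup_{v\le t}\|x_v\|_p$ and $g(t):=\sup_{v\le t}\|y_v\|_p$. These are finite for each $\e$, by (\ref{max}) and the pathwise Gronwall lemma. The two stochastic convolutions in the mild form of (\ref{sys}) are Gaussian, with second moments bounded uniformly in $\e$ and $t\le1$. Hence
$$
g(t)\le C\sqrt p+\frac L{\gamma_2}\big(f(t)+g(t)\big),\qquad f(t)\le C\sqrt p+L\int_0^t\big(f(v)+g(v)\big)\dif v.
$$
Since $L<\gamma_2$, the first inequality gives $g\le C\sqrt p+Cf$. Gronwall's lemma then gives $f(1)+g(1)\le C\sqrt p$, that is, $|z_s|=O_G(1)$. Minkowski's inequality yields the bound on $\int_0^s|z_v|^2\dif v$, and also
$$
\sup_{t\le s}|x_t-\bar x_t-w_t|\le L\int_0^s|z_v|\dif v=O_G(s).
$$
The bound on $\chi_s$ follows from this and (\ref{max}).
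\end{proof}

\begin{proof}[Proof of Lemma \ref{feed}]
If $I$ is bounded, put $M_0:=1$ and $\gamma_3:=0$. In both admissible cases, variation of constants for the bounded perturbation $A-\sigma_1K_1^{1/2}S$ of $A$ gives
\begin{equation}\label{voc}
|x'_t-x_t|\le M_0e^{-\gamma_3(t-s)}|x'_s-x_s|+M_0L\int_s^te^{-\gamma_3(t-v)}|z'_v-z_v|\dif v.
\end{equation}
Choose $\lambda<\gamma_3$ such that
$$
\frac{M_0L}{\gamma_3-\lambda}\cdot\frac{\gamma_2}\nu<1.
$$
If $I=[0,\infty)$, then $(\mathbf H_6)$ allows $\lambda>0$. If $I$ is bounded, we first take $\lambda$ negative. Put $\nu_\e:=\nu-\e\lambda$, which is at least $\nu/2$ for small $\e$, and
$$
m_t:=\sup_{s\le v\le t}e^{\lambda(v-s)}|x'_v-x_v|.
$$
By (\ref{fast}), for $s\le v\le t$,
\begin{equation}\label{yy}
|y'_v-y_v|\le e^{-\nu(v-s)/\e}|y'_s-y_s|+\frac L{\nu_\e}m_te^{-\lambda(v-s)}.
\end{equation}
Inserting this in (\ref{voc}), we obtain
$$
m_t\le M_0|x'_s-x_s|+\frac{M_0L\e}{\nu_\e}|y'_s-y_s|+\frac{M_0L}{\gamma_3-\lambda}\Big(1+\frac L{\nu_\e}\Big)m_t.
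$$
Since $1+L/\nu=\gamma_2/\nu$, the coefficient of $m_t$ on the right converges to a number less than $1$ as $\e\to0$. Hence $m_t\le C\Theta$ for small $\e$. Together with (\ref{yy}), this gives both estimates. If $I=[0,T]$, we finally replace $\lambda$ by $1$, at the cost of a constant depending on $T$.
\end{proof}

\end{document}
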